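# Risk-Aware Reinforcement Learning with Optimal Transport in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal transport (OT) measures the risk of a policy by the squared Wasserstein distance between its state distribution and a prescribed risk distribution. This criterion appears to suffer from the curse of dimensionality, in both computation and data. We show that the curse can be avoided in basic models of continuous control. First, for every probability measure $\nu$ with finite second moment, $W_2^2(N(m,\Sigma),\nu)$ is convex in $(m,\Sigma)$. OT-regularized linear-quadratic control over Gaussian policies is therefore a convex program, and for any finitely supported risk distribution it can be learned and solved with fully polynomial effort. Second, every log-concave distribution on $\mathbb R^d$ is within relative Wasserstein error $\varepsilon$ of the image of a Gaussian under a polynomial of degree $O(1/\varepsilon)$. Such distributions, and the OT risk of stable nonlinear systems driven by them, can thus be learned from a number of samples polynomial in $d$ at each fixed accuracy. A lower bound shows that the exponent must grow as a power of $1/\varepsilon$.

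## I. INTRODUCTION

Reinforcement learning (RL) is increasingly applied to robots, vehicles and power networks, whose states have many continuous coordinates. A high mean reward is not sufficient in these systems. The operator also cares where the system spends its time.

Risk-aware RL addresses this concern through tail criteria such as conditional value-at-risk [2], through matching of return distributions [3], and through convex objectives of the state distribution [4]. OT adds the geometry of the state space to such objectives; see the survey [5]. Baheri [1] proposed subtracting from the return the quadratic OT cost between the stationary distribution and a risk distribution, and identified the cost of this criterion in high dimension as a central open challenge.

That challenge has two parts. For *computation*, linear systems admit a convex description by covariances [6], and the OT cost is known to be convex in this description when the target is Gaussian [7], [8]. Those arguments use the closed form of the distance between two Gaussians. For *data*, estimating a Wasserstein distance generally takes exponentially many samples in the dimension [9]. Rates for smooth densities [10], for log-concave densities in Hellinger distance [11], and for control with an empirical disturbance law [12] also deteriorate with the dimension.

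This paper treats both parts, for the exact OT cost. Our two contributions are the following.

- We prove that the OT cost is convex in the covariance for an **arbitrary** target. This yields global policy optimization in linear-Gaussian environments of any dimension.
- We prove that **all** log-concave distributions can be learned in Wasserstein distance from $d^{O(1/\varepsilon)}$ samples, without smoothness, conditioning or low-dimensional structure. We apply this to nonlinear environments and show that $d^{\tilde\Omega(\varepsilon^{-2/3})}$ samples are necessary.

To our knowledge both results are new, but the tools have a history. The first proof uses a real form of the $L^2$ method of Hörmander and Demailly [13]. The second integrates the differentiated Monge–Ampère equation, following Kolesnikov [14]; Chen and Klartag [15] use a related calculation for moment measures. Averaged derivative bounds for a different transport map, with logarithmic losses in the dimension, appear in [16]. Learning by Hermite truncation [17] and estimation by pairwise tests [18] are classical.

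## II. PRELIMINARIES

### A. Reinforcement Learning

The state $s_t\in\mathbb R^d$ evolves by
$$s_{t+1}=f(s_t,a_t)+w_t ,$$
where the disturbances $w_t$ are independent with law $P_w$. The reward is $r(s,a)$. A stationary policy chooses $a_t=\pi(s_t,\xi_t)$, using i.i.d. random seeds $\xi_t$. We write $P_\pi$ for its stationary state distribution.

### B. Optimal Transport Theory

All measures have finite second moments. Let
$$D_{OT}(\rho,\nu)=W_2^2(\rho,\nu)=\min\mathbb E|X-Y|^2,\qquad M(\rho,\nu)=\max\mathbb E\langle X,Y\rangle ,$$
over couplings of $X\sim\rho$ and $Y\sim\nu$. Thus $D_{OT}=\mathbb E|X|^2+\mathbb E|Y|^2-2M$. Subscripts on potentials denote partial derivatives, repeated indices are summed, and tensor norms are Hilbert–Schmidt unless marked otherwise. We use three standard facts.

**(F1) Brenier's theorem [19].** We have $M(\rho,\nu)\le\int\varphi\,d\rho+\int\varphi^*d\nu$, where $\varphi^*$ is the Legendre transform. If $\rho$ has a density, equality holds for a convex function $\Phi$, and the *Brenier map* $T=\nabla\Phi$ pushes $\rho$ to $\nu$. If $\nu_n\to\nu$ in $W_2$, the Brenier maps converge in $L^2(\rho)$.

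**(F2) Caffarelli's theorems [20].** Let $\rho=e^{-V}$ and $\nu=e^{-\Gamma}$, with $V,\Gamma\in C^\infty(\mathbb R^d)$. Then $\Phi$ is smooth, $H=\nabla^2\Phi\succ0$, and
$$\log\det H=\Gamma(T)-V. \tag{1}$$
Let $\alpha,\beta>0$. If $\nabla^2V\succeq\alpha I$ and $\nabla^2\Gamma\preceq\beta I$, then $H\succeq\sqrt{\alpha/\beta}\,I$. If $\nabla^2V\preceq\beta I$ and $\nabla^2\Gamma\succeq\alpha I$, then $H\preceq\sqrt{\beta/\alpha}\,I$.

**(F3) Hermite expansion.** Let $\gamma_m=N(0,I_m)$. A map $S\in L^2(\gamma_m;\mathbb R^d)$ is the orthogonal sum of its Hermite components $S^{(j)}$ of degree $j$, and
$$\mathbb E\|DS\|^2=\sum_j j\|S^{(j)}\|_{L^2}^2,\qquad \mathbb E\|D^2S\|^2=\sum_j j(j-1)\|S^{(j)}\|_{L^2}^2 .$$
We write $S^{\le k}$ for the truncation at degree $k$.

## III. RISK-AWARE REINFORCEMENT LEARNING WITH OPTIMAL TRANSPORT

**Problem Formulation.** Given a risk distribution $P_r$ and a weight $\lambda\ge0$, we maximize
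$$J(\pi)=\mathbb E_{s\sim P_\pi}\,r(s,\pi(s,\xi))-\lambda D_{OT}(P_\pi,P_r). \tag{2}$$
This is the objective of [1] for a stationary start, with the discounted return normalized to a reward per step. We study two settings.

**Linear-Gaussian environments.** Here $f(s,a)=As+Ba$ with $a\in\mathbb R^p$ and $(A,B)$ stabilizable. The disturbance law is $N(0,\Sigma_w)$, and $r(s,a)=-(s,a)^\top Q(s,a)$, with $\Sigma_w,Q\succ0$. A *Gaussian policy* plays $a=Ks+a_0+\xi$, where $\xi\sim N(0,\Xi)$, $\Xi\succeq0$, and $A+BK$ has spectral radius below one. The risk distribution is arbitrary.

**Log-concave environments.** Let $\mathcal L_d(R)$ be the set of log-concave probability measures on $\mathbb R^d$, possibly degenerate, with $\mathbb E|X|^2\le R^2$. It includes uniform distributions on convex bodies, such as convex safe regions. Here $P_w\in\mathcal L_d(R)$, and $f$ may be nonlinear. For $\theta<1$, a policy is *$\theta$-stable* if:

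- the map $s\mapsto f(s,\pi(s,\xi))$ is $\theta$-Lipschitz for each $\xi$, and $\mathbb E|f(0,\pi(0,\xi))|^2\le R^2$;
- its mean reward $r_\pi(s)=\mathbb E\,r(s,\pi(s,\xi))$ satisfies $|r_\pi(s)-r_\pi(s')|\le(R+|s|+|s'|)\,|s-s'|$.

The transition operator of such a policy is a $\theta$-contraction in $W_2$. Hence $P_\pi$ exists, is unique, and has second moment at most $\bar R^2$, where $\bar R=2R/(1-\theta)$.

## IV. THEORETICAL RESULTS

The first two theorems concern computation, and the last three concern data.

**Convexity of OT Risk (Theorem 1):** The OT cost to any target is convex in a Gaussian covariance.

**Global Policy Optimization (Theorem 2):** In linear-Gaussian environments, (2) has no spurious local optima and can be optimized with polynomial effort.

**Low-Degree Transport (Theorem 3):** Brenier maps from a Gaussian to log-concave measures have polynomial approximations whose degree is independent of the dimension.

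**Learning OT Risk (Theorem 4):** Polynomially many samples suffice in log-concave environments.

**Necessary Data (Theorem 5):** The degree of that polynomial must grow with the accuracy.

---

**Theorem 1 (Convexity of OT Risk).** *Let $\nu$ be any probability measure on $\mathbb R^d$ with finite second moment, and let $\mu$ be log-concave. Then*
$$(m,\Sigma)\longmapsto D_{OT}\big(\mu*N(m,\Sigma),\,\nu\big)$$
*is convex on $\mathbb R^d\times\{\Sigma\succeq0\}$. In particular, $D_{OT}(N(m,\Sigma),\nu)$ is convex in $(m,\Sigma)$.*

**PROOF.** *Step 1: reductions.* Translation by $m$ adds to $D_{OT}$ a convex quadratic in $m$ that does not depend on $\Sigma$. So take $m=0$. The second moment of $\mu*N(0,\Sigma)$ is affine in $\Sigma$. It therefore suffices to show that
$$M(t)=M(\rho_t,\nu),\qquad \rho_t=\mu*N(0,\Sigma+t\Delta),$$
is concave in $t$ for every symmetric $\Delta$.

Concavity survives pointwise limits. We may thus assume that $\Sigma\succ0$, that $\mu$ is strongly log-concave, and that $\nu$ is a compactly supported measure convolved with a Gaussian. Then $\rho=\rho_0=e^{-V}$ is a Schwartz density with $\alpha I\preceq\nabla^2V\preceq\beta I$, and $\nabla^2\Gamma$ is bounded above. By (F2), the Brenier potential from $\rho$ to $\nu$ is smooth and $H\succeq cI$. In this proof expectations are under $\rho$, and constants may depend on all the data.

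The map $T$ grows at most linearly. Indeed, convexity bounds $|T(x)|$ by a constant times the average of $|T|$ over the unit ball at $x$. This average is $O(1+|x|)$ by Jensen's inequality, since $\mathbb Ee^{c|T|^2}<\infty$ and $\rho(x)\ge e^{-C(1+|x|^2)}$. As $\operatorname{tr}H=\operatorname{div}T$ and $H\succ0$, the integral of $\|H\|$ over a ball grows polynomially with its radius. So $H$ is integrable against Schwartz functions, and we may integrate by parts against them.

*Step 2: a Bochner inequality.* Let $|\cdot|_H$ be the tensor norm that contracts upper indices with $H$ and lower indices with $H^{-1}$. Put $\|\cdot\|_H^2=\mathbb E|\cdot|_H^2$. The adjoint of $\partial_i$ in $L^2(\rho)$ is $\partial_i^*=V_i-\partial_i$. Since $[\partial_k,\partial_i^*]=V_{ik}$, smooth compactly supported vector fields satisfy
$$\mathbb E[\partial_i^*u^i\;\partial_k^*v^k]=\mathbb E[V_{ik}u^iv^k+\partial_ku^i\,\partial_iv^k]. \tag{3}$$

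For an antisymmetric field $\psi^{ij}$, put $(\partial^*\psi)^j=\partial_i^*\psi^{ij}$, and let $\psi^\flat=H\psi H$ be the associated 2-form. For a 2-form $\omega$, put $(\mathrm d\omega)_{kij}=\partial_k\omega_{ij}+\partial_i\omega_{jk}+\partial_j\omega_{ki}$. We claim that
$$\mathbb E[V_{ik}H_{jl}\psi^{ij}\psi^{kl}]\le\|\partial^*\psi\|_H^2+\tfrac16\|\mathrm d\psi^\flat\|_H^2 . \tag{4}$$

First let $\psi$ be smooth with compact support. Because $\partial_iH_{jl}$ is symmetric in $i,j$, we have $H_{jl}\,\partial_i^*\psi^{ij}=\partial_i^*(H_{jl}\psi^{ij})$. Apply (3) with $u^i=H_{jl}\psi^{ij}$ and $v^k=\psi^{kl}$, and sum over $l$. The term containing $\partial_kH_{jl}$ vanishes by antisymmetry in $k,l$. This leaves
$$\|\partial^*\psi\|_H^2=\mathbb E[V_{ik}H_{jl}\psi^{ij}\psi^{kl}]+\mathbb E[H_{jl}\,\partial_k\psi^{ij}\,\partial_i\psi^{kl}].$$
The last integrand is invariant under linear changes of coordinates, so evaluate it at a point where $H=I$. There, $\mathrm d\psi^\flat$ equals the cyclic sum of $\partial_k\psi^{ij}$, because the terms with third derivatives of $\Phi$ cancel in pairs. Squaring the cyclic sum gives
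$$|\mathrm d\psi^\flat|^2=3\|D\psi\|^2-6\,\partial_k\psi^{ij}\,\partial_i\psi^{kj}.$$
So the integrand is at least $-\frac16|\mathrm d\psi^\flat|_H^2$, which proves (4) for test fields.

Inequality (4) extends to every $\psi$ for which $\psi$ and the distributions $\partial^*\psi$, $\mathrm d\psi^\flat$ have finite $\|\cdot\|_H$. To see this, multiply by cutoffs $\zeta_n\uparrow1$ with $\|\nabla\zeta_n\|_\infty\to0$. Since $H\succeq cI$, the extra terms have norm $O(\|\nabla\zeta_n\|_\infty\|\psi\|_H)$. Then mollify. By Friedrichs' lemma, mollifications of a compactly supported field converge in the graph norm of a first-order operator with smooth coefficients.

*Step 3: approximation by a gradient.* Define the 1-form $g=H\Delta\nabla V$ and the number
$$\Theta^2=\mathbb E\operatorname{tr}(H\Delta\,\nabla^2V\,\Delta).$$
Both $\|g\|_H$ and $\Theta$ are finite by Step 1. We claim that
$$\inf_{U\in C_c^\infty}\|g-\nabla U\|_H\le\Theta . \tag{5}$$

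Let $\omega_{ij}=\frac12(\partial_ig_j-\partial_jg_i)$. This form is closed. The third derivatives of $\Phi$ cancel in it, so it is the antisymmetric part of $\nabla^2V\,\Delta H$. In particular $|\omega|_H^2\le C\operatorname{tr}H$, which is integrable.

Take a test field $\psi$. Write $\psi=\psi_1+\psi_2$, where $\psi_1$ is the $\|\cdot\|_H$-orthogonal projection onto the closed subspace $\{\mathrm d\psi^\flat=0\}$. Then $\mathbb E[\omega'_{ij}\psi_2^{ij}]=0$ for every closed 2-form $\omega'$ of finite norm. Taking $\omega'$ to be the differential of a test 1-form shows that $\partial^*\psi_2=0$. Taking $\omega'=\omega$ gives
$$\mathbb E[g_j(\partial^*\psi)^j]=\mathbb E[\omega_{ij}\psi_1^{ij}]
=\mathbb E\big\langle(\nabla^2V)^{1/2}\Delta H^{1/2},\,(\nabla^2V)^{1/2}\psi_1H^{1/2}\big\rangle .$$
By Cauchy–Schwarz and (4), the absolute value is at most $\Theta\|\partial^*\psi_1\|_H=\Theta\|\partial^*\psi\|_H$.

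The Riesz representation theorem now gives a 1-form $g'$ with $\|g'\|_H\le\Theta$ and $\mathbb E[(g-g')_j(\partial^*\psi)^j]=0$ for all test fields $\psi$. So $g-g'$ is curl-free, and equals $\nabla U$ for some $U\in H^1_{\rm loc}$. Truncating the values of $U$, cutting off and mollifying approximates $\nabla U$ in $\|\cdot\|_H$ by gradients of test functions. This proves (5).

*Step 4: the second variation.* Fix $U\in C_c^\infty$ and put $\varphi_t=\Phi-\frac t2U$. Expanding the Legendre transform gives, uniformly in $x$,
$$\varphi_t^*(T(x))=\Phi^*(T(x))+\tfrac t2U(x)+\tfrac{t^2}8|\nabla U(x)|_H^2+O(|t|^3).$$
Since $\partial_t\rho_t=\frac12\Delta_{ij}\partial_{ij}\rho_t$, we also have
$$\begin{aligned}\int\varphi_t\,d\rho_t={}&\mathbb E\Phi+\tfrac t2\mathbb E[\operatorname{tr}(\Delta H)-U]-\tfrac{t^2}4\mathbb E\langle\Delta\nabla V,\nabla U\rangle\\&+\tfrac{t^2}8\int H_{ik}\Delta_{ij}\Delta_{kl}\,\partial_{jl}\rho\,dx+O(|t|^3).\end{aligned}$$
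As $\partial_{jl}\rho=(V_jV_l-V_{jl})\rho$, the last integral equals $\|g\|_H^2-\Theta^2$. Adding the two expansions and using (F1),
$$M(t)\le M(0)+\tfrac t2\mathbb E\operatorname{tr}(\Delta H)+\tfrac{t^2}8\big(\|g-\nabla U\|_H^2-\Theta^2\big)+O(|t|^3).$$
By (5), $\limsup_{t\to0}\,(M(t)+M(-t)-2M(0))/t^2\le0$. The same holds at every positive definite base point. A continuous function with this property is concave. ∎

**Implications.** Convexity of OT under mixtures does not give this result, because a mixture of Gaussians is not Gaussian. The target may be discrete, multimodal or supported on a nonconvex safe set. As a special case, finding the Gaussian nearest to a given distribution in $W_2$ is a convex problem.

---

**Theorem 2 (Global Policy Optimization).** *Consider a linear-Gaussian environment, and let $J^*$ be the optimum of (2) over Gaussian policies.*

*(a) For every $P_r$, maximizing $J$ is equivalent to a convex program, and every locally optimal Gaussian policy attains $J^*$.*

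*(b) Let $P_r$ have $N$ atoms. Let $\Lambda\ge1$ bound $\lambda$, $|J^*|$, and the norms of the atoms and of $A,B,Q,Q^{-1},\Sigma_w^{-1}$. A randomized algorithm returns, with probability at least $0.9$, a Gaussian policy with $J\ge J^*-\varepsilon$. It uses $\operatorname{poly}(d,p,N,\Lambda,1/\varepsilon)$ arithmetic operations, Gaussian draws, and linear and semidefinite programs of polynomial size.*

*(c) The same holds when $A,B,\Sigma_w$ are unknown, using polynomially many simulator calls.*

**PROOF.** (a) Let $m$ and $C$ be the stationary mean and covariance of $(s,a)$. They satisfy the convex constraints
$$m_s=[A\ B]\,m,\qquad C_{ss}=[A\ B]\,C\,[A\ B]^\top+\Sigma_w,\qquad C\succeq0. \tag{6}$$
Conversely, (6) forces $C_{ss}\succeq\Sigma_w\succ0$. As in [6], define
$$K=C_{as}C_{ss}^{-1},\qquad a_0=m_a-Km_s,\qquad \Xi=C_{aa}-KC_{ss}K^\top\succeq0 .$$
Then
$$C_{ss}=(A+BK)C_{ss}(A+BK)^\top+B\Xi B^\top+\Sigma_w , \tag{7}$$
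so $A+BK$ is stable and this policy has moments $(m,C)$. Gaussian policies are thus homeomorphic to the set (6). On that set,
$$F(m,C):=-J=\operatorname{tr}(QC)+m^\top Qm+\lambda D_{OT}(N(m_s,C_{ss}),P_r),$$
which is convex by Theorem 1.

(b) Optimal moments satisfy $\operatorname{tr}C+|m|^2\le\Lambda^2$. Let $\mathcal K$ be the part of (6) with $\operatorname{tr}C+|m|^2\le2\Lambda^2$. Let $D$ be its diameter and $q$ the ambient dimension. On the $1/(2\Lambda)$-neighborhood of $\mathcal K$ we have $C_{ss}\succeq I/(2\Lambda)$. There $F$ is convex and $G$-Lipschitz with $G$ polynomial, because
$$W_2(N(m,\Sigma),N(m',\Sigma'))\le|m-m'|+\|\Sigma^{1/2}-\Sigma'^{1/2}\|.$$

To evaluate $F$, draw $n$ points from $\rho=N(m_s,C_{ss})$. Compute the OT cost $\hat D$ between their empirical measure and $P_r$ by linear programming. Convexity under mixtures gives $\mathbb E\hat D\ge D_{OT}(\rho,P_r)$. For the reverse bound, regard the points as first coordinates of draws from an optimal coupling. The empirical law of the second coordinates has expected total variation distance at most $\frac12\sqrt{N/n}$ from $P_r$. Hence
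$$(\mathbb E\hat D)^{1/2}\le W_2(\rho,P_r)+\sqrt2\,\Lambda\,(N/n)^{1/4}.$$
For any $\eta>0$, polynomially many points therefore give an estimate $\hat F$ with bias at most $\eta$ and second moment at most a polynomial $\sigma^2$.

Following [21], run projected stochastic gradient descent on $\mathcal K$ with the estimate $(q/\tau)\hat F(x+\tau u)u$, where $u$ is a uniform unit vector and $\tau\le1/(2\Lambda)$. Its mean is within $q\eta/\tau$ of the gradient of the average of $F$ over a ball of radius $\tau$. That average is convex and within $G\tau$ of $F$. After $\ell$ steps, the mean iterate $\bar x$ satisfies
$$\mathbb EF(\bar x)-\min_{\mathcal K}F\le2G\tau+\frac{Dq\eta}\tau+\frac{Dq\sigma}{\tau\sqrt\ell}.$$
Choose $\tau$, $\eta$ and $\ell$ in turn to make this at most $\varepsilon/40$. By Markov's inequality the error is at most $\varepsilon/2$ with probability $0.95$. Each projection is a semidefinite program.

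(c) Simulate from $(s,a)=0$ and from each coordinate vector. With probability $0.95$, polynomially many calls estimate $A,B,\Sigma_w$ to any inverse-polynomial accuracy $\eta$.

Consider a policy whose stationary moments are polynomially bounded in either the true or the estimated model. Its parameters are polynomially bounded. By (7), its closed-loop matrix contracts the norm $|C_{ss}^{-1/2}\,\cdot\,|$ with an inverse-polynomial margin. For small $\eta$ it is therefore stable in the other model, and its moments and its value of $J$ change by at most $\eta$ times a polynomial. Run (b) on the estimated model with $2\Lambda$ in place of $\Lambda$. Applying this comparison to the true optimizer and to the output completes the proof. ∎

**Implications.** The state space is never discretized, and the transport cost is not replaced by an entropic or sliced surrogate. The risk distribution can be any data set of safe states.

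---

**Theorem 3 (Low-Degree Transport).** *Let $\nu$ be any log-concave probability measure on $\mathbb R^d$, and let $T$ be the Brenier map from $\gamma_d$ to $\nu$. Then*
$$3\,\mathbb E\|D^2T\|^2\le\mathbb E\|DT\|^2\le\tfrac32\operatorname{tr}\operatorname{Cov}(\nu),$$
*and for every $k\ge1$,*
$$\|T-T^{\le k}\|_{L^2(\gamma_d)}^2\le\frac{\operatorname{tr}\operatorname{Cov}(\nu)}{3k^2}.$$

**PROOF.** Suppose first that $\nu=e^{-\Gamma}$ is smooth with $\alpha I\preceq\nabla^2\Gamma\preceq\beta I$. By (F2), $H$ and $H^{-1}=(H^{ij})$ are bounded. Differentiating (1) gives
$$H^{ij}\Phi_{ija}=\Gamma_j(T)\Phi_{ja}-x_a . \tag{8}$$
Since $\partial_iH^{ij}=-H^{ia}\Phi_{iab}H^{bj}$, equation (8) yields $\partial_iH^{ij}-x_iH^{ij}=-\Gamma_j(T)$. So the operator $Lu=H^{ij}u_{ij}-\Gamma_j(T)u_j$ satisfies
$$\mathbb E[v\,Lu]=-\mathbb E[H^{ij}v_iu_j]$$
under $\gamma_d$, for compactly supported $v$. Differentiating (8) once more gives
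$$LH=G+H\,\nabla^2\Gamma(T)\,H-I\succeq G-I,\qquad G_{ab}=\operatorname{tr}(H^{-1}\partial_aH\,H^{-1}\partial_bH).$$

Take the trace against $\zeta^2H^2$, where $0\le\zeta\le1$ is a smooth cutoff, and integrate by parts:
$$\mathbb E\,\zeta^2\Big[\operatorname{tr}(H^2G)+H^{ij}\operatorname{tr}\big(\partial_i(H^2)\,\partial_jH\big)\Big]\le\mathbb E\operatorname{tr}H^2+C\,\mathbb E\big[\zeta|\nabla\zeta|\,\|D^3\Phi\|\big].$$
Here $C$ depends only on $d,\alpha,\beta$. In an eigenbasis of $H$ with eigenvalues $h_a$, the bracket on the left equals
$$\sum_{a,b,c}\Phi_{abc}^2\Big(\frac{h_a^2}{h_bh_c}+\frac{h_a}{h_c}+\frac{h_b}{h_c}\Big).$$
The tensor $\Phi_{abc}$ is symmetric, so we may average each fraction over the permutations of $a,b,c$. Each average is at least $1$, by the inequality of arithmetic and geometric means. With $X^2=\mathbb E\zeta^2\|D^3\Phi\|^2$, we obtain
$$3X^2\le\mathbb E\|H\|^2+C\|\nabla\zeta\|_\infty X .$$
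Letting $\zeta\uparrow1$ with $\|\nabla\zeta\|_\infty\to0$ gives $3\,\mathbb E\|D^2T\|^2\le\mathbb E\|DT\|^2$. By (F3), with $e_j=\|T^{(j)}\|_{L^2}^2$, this reads
$$\sum_{j\ge2}j(3j-4)\,e_j\le e_1 . \tag{9}$$

A general log-concave $\nu$ is a $W_2$-limit of measures of the kind just treated: convolve with a narrow Gaussian, then multiply by a wide one and normalize. By (F1) and Fatou's lemma, (9) holds for $\nu$ as well.

Now $e_1\le\operatorname{tr}\operatorname{Cov}(\nu)$. Since $3j-4\ge2$ for $j\ge2$, (9) gives $\sum_j je_j\le\frac32e_1$. This sum is finite, so (9) also gives the first inequality of the theorem. Finally, $j(3j-4)\ge3k^2$ for $j>k$, which gives the truncation bound. ∎

**Implications.** The constants depend on neither the dimension nor the shape of $\nu$. The factor $3$ is sharp, with equality for the uniform measure on a cube. At a fixed relative accuracy, an arbitrary log-concave distribution is described by polynomially many numbers.

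---

**Theorem 4 (Learning OT Risk).** *Let $0<\varepsilon,\delta<1/2$. Each of the following can be achieved with probability at least $1-\delta$.*

*(a) From $(d+1)^{O(1/\varepsilon)}\log(1/\delta)$ samples of an unknown $\nu\in\mathcal L_d(R)$, one can find $\hat\nu\in\mathcal L_d(R)$ with $W_2(\hat\nu,\nu)\le\varepsilon R$.*

*(b) Let $f$ and $r$ be known, and let $P_w,P_r\in\mathcal L_d(R)$ be unknown. From that many transitions and samples of $P_r$, one can estimate $J(\pi)$ within $3(1+\lambda)\varepsilon\bar R^2$, simultaneously for all $\theta$-stable policies. Maximizing the estimate over any class of such policies loses at most twice this amount.*

*(c) Let $f$ also be unknown, let $\pi$ be deterministic and $\theta$-stable, and put $h=\lceil\log(2/\varepsilon)/(1-\theta)\rceil$. From $(hd+1)^{O(1/\varepsilon^2)}\log(1/\delta)$ episodes of length $h$ started at $0$, one can estimate $P_\pi$ within $\varepsilon\bar R$ in $W_2$.*

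**PROOF.** *A selection step.* Let $0<\eta<1$. Suppose each member of a class $\mathcal F$ is the image of $\gamma_m$ under a map $S$ into $\mathbb R^d$ with
$$\|S\|_{L^2}\le1,\qquad\|S\|_{L^4}\le C_0,\qquad\|S-S^{\le k}\|_{L^2}\le\eta/4,$$
where $C_0$ is an absolute constant. We show that
$$n=O\Big(\eta^{-8}\big(d(m+1)^k\log(5/\eta)+\log(1/\delta)\big)\Big) \tag{10}$$
samples from $\nu\in\mathcal F$ suffice to find a member of $\mathcal F$ within $6\eta$ of $\nu$.

Choose a maximal family $\nu_1,\nu_2,\dots$ in $\mathcal F$ with pairwise distances above $\eta$. The truncated maps are $\eta/2$-separated in the unit ball of a Euclidean space of dimension at most $d(m+1)^k$. So the family has at most $(5/\eta)^{d(m+1)^k}$ members. One of them, $\nu_{i^*}$, is within $\eta$ of $\nu$.

Project the samples onto the closed ball $\mathcal B$ of radius $b=C_0^2/\eta$. Their law $\nu'$ satisfies $W_2^2(\nu',\nu)\le C_0^4/b^2=\eta^2$. Let $\mathcal C_i$ be the set of probability measures on $\mathcal B$ within $2\eta$ of $\nu_i$. It is nonempty, convex and weakly compact, and $\nu'\in\mathcal C_{i^*}$.

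Suppose $W_2(\nu_i,\nu_j)>5\eta$. Then $\mathcal C_i$ and $\mathcal C_j$ are at least $\eta$ apart in $W_2$, and hence at least $2\tau:=\eta^2/(4b^2)$ apart in total variation. By the minimax theorem there is a continuous $g_{ij}:\mathcal B\to[0,1]$ whose mean under every member of $\mathcal C_i$ exceeds its mean under every member of $\mathcal C_j$ by at least $\tau$.

By Hoeffding's inequality and (10), with probability $1-\delta$ all empirical means of these functions are within $\tau/3$ of their means under $\nu'$. Output any $\nu_i$ for which some member of $\mathcal C_i$ matches all the empirical means within $\tau/3$. The index $i^*$ qualifies. No index with $W_2(\nu_i,\nu_{i^*})>5\eta$ qualifies, because of $g_{ii^*}$. The output is therefore within $6\eta$ of $\nu$.

(a) Scale so that $R=1$, and let $S$ be the Brenier map. The $L^4$ bound is Borell's inequality $\mathbb E|X|^4\le C(\mathbb E|X|^2)^2$ for log-concave measures. By Theorem 3, the selection step applies with $\eta=\varepsilon/6$, $m=d$ and $k=\lceil14/\varepsilon\rceil$.

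(b) Under any behavior policy, the residuals $s_{t+1}-f(s_t,a_t)$ are independent samples of $P_w$. Apply (a) to $P_w$ and $P_r$, and evaluate (2) with the estimates. Couple the two disturbances optimally and use the same seeds. Contraction shows that the two stationary laws of any $\theta$-stable policy are within $\varepsilon R/(1-\theta)$ in $W_2$.

By Cauchy–Schwarz, the mean rewards differ by at most $(R+2\bar R)\varepsilon R/(1-\theta)\le3\varepsilon\bar R^2$. The true and estimated values of $W_2(P_\pi,P_r)$ differ by at most $\varepsilon\bar R$, and their sum is at most $3\bar R$. So their squares differ by at most $3\varepsilon\bar R^2$.

(c) The law of $s_h$ is within $\theta^h\bar R\le\varepsilon\bar R/2$ of $P_\pi$. Write $w_j=T(z_j)$, with $T$ the Brenier map to $P_w$. Then $s_h=S(z_0,\dots,z_{h-1})$ is a function of $hd$ standard Gaussians. Since $|s_{t+1}|\le\theta|s_t|+R+|w_t|$, we have $\|S\|_{L^2}\le\bar R$ and $\|S\|_{L^4}\le C_0\bar R$.

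The state $s_h$ is $\theta^{h-1-j}$-Lipschitz in $w_j$. Theorem 3 therefore gives
$$\mathbb E\|DS\|^2\le\frac{3R^2}{2(1-\theta^2)}\le\bar R^2 .$$
By (F3), $\|S-S^{\le k}\|_{L^2}^2\le\bar R^2/k$. Scale so that $\bar R=1$. Apply the selection step to the class of all possible laws of $s_h$, with $\eta=\varepsilon/12$ and $k=\lceil16/\eta^2\rceil$. ∎

**Implications.** One data set evaluates the OT risk against every target and for every $\lambda$. The usual empirical estimate cannot achieve these bounds. By the Gaussian rate-distortion bound, any measure on $n$ points is at distance at least $n^{-1/d}$ from $N(0,I/d)$, so that estimate needs $\varepsilon^{-d}$ samples.

---

**Theorem 5 (Necessary Data).** *There are absolute constants $c>0$ and $k_0$ with the following property. Let $k\ge k_0$ be an integer, $d\ge k^4$, and $\varepsilon=c\,k^{-3/2}/\log k$. For some known $\nu_0\in\mathcal L_d(2)$, any procedure that estimates $W_2(\nu,\nu_0)$ within $\varepsilon$ with probability $2/3$, for every $\nu\in\mathcal L_d(2)$, needs more than $d^{k/8}/10$ samples.*

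**PROOF.** Let $\nu_0$ be $N(0,I/d)$ conditioned on the ball $\mathcal B$ of radius $2$. We tilt it by a random function that has no low-degree part.

*The random function.* Define
$$\Psi(u)=e^{-k|u|^2}\bigoplus_{j\ge k}\sqrt{(2k)^j/j!}\;u^{\otimes j},\qquad\kappa(u,v)=\langle\Psi(u),\Psi(v)\rangle .$$
Let $\phi$ be the smooth centered Gaussian field with covariance $\kappa$. The same sum over all $j\ge0$ is the feature map of the kernel $e^{-k|u-v|^2}$, and $\Psi$ is an orthogonal projection of it. Hence derivatives of $\Psi$ of order $j\le3$ in unit directions have norm at most $Ck^{j/2}$.

For $j=1,2$, consider the process $k^{-j/2}\partial_e^j\phi(u)$, indexed by $u\in\mathcal B$ and unit vectors $e$. In its canonical metric it has bounded diameter, and covering numbers at most $(C\sqrt k/t)^{2d}$ at scale $t$. Dudley's entropy bound and Markov's inequality give, with probability $0.99$,
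$$\sup_{\mathcal B}\|D^j\phi\|_{\rm op}\le Ck^{j/2}\sqrt{d\log k}\qquad(j=1,2). \tag{11}$$

Put $b=c_0/(k\sqrt{\log k})$ for a small absolute constant $c_0$, and define
$$g(u)=b\sqrt d\,\phi(u)-\tfrac12b^2d\,\kappa(u,u),\qquad Z=\int e^g\,d\nu_0,\qquad\nu_\phi=e^g\nu_0/Z .$$
On the event (11), $\nabla^2g\preceq dI$ on $\mathcal B$, so $\nu_\phi\in\mathcal L_d(2)$. On the same event, $g$ is $Cbd\sqrt{k\log k}$-Lipschitz on $\mathcal B$.

*A correlation bound.* If $t$ is the cosine of the angle between $u$ and $v$, then $|\kappa(u,v)|\le|t|^k$. For $v\sim\nu_0$ we have $\mathbb Et^{2j}\le(2j-1)!!/d^j$. Cauchy–Schwarz then gives, for every $u$,
$$\int e^{b^2d|\kappa(u,v)|}\,d\nu_0(v)-1\le b^2d\,\mathbb E\big[|t|^ke^{b^2dt^2}\big]\le d\,(k/d)^{k/2}\le d^{-k/4}=:\chi . \tag{12}$$

*Separation.* We have $\mathbb EZ=1$. By (12), both $Z$ and $b\sqrt d\int\phi\,d\nu_0$ have variance at most $\chi$. Also,
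$$\kappa(u,u)=\Pr[\mathrm{Poisson}(2k|u|^2)\ge k]\ge\tfrac12\quad\text{when }|u|^2\ge\tfrac12,$$
so $\int\kappa(u,u)\,d\nu_0\ge1/4$. With probability at least $1-5\chi$, therefore,
$$\int g\,d\nu_\phi\ge\log Z\ge-1,\qquad\int g\,d\nu_0\le1-b^2d/8 .$$
The first inequality is nonnegativity of relative entropy. For large $k_0$ we have $b^2d\ge32$. Dividing the difference of the two means by the Lipschitz constant of $g$, we find that with probability at least $0.98$ the measure $\nu_\phi$ lies in $\mathcal L_d(2)$ and
$$W_2(\nu_\phi,\nu_0)\ge\frac{b}{16C\sqrt{k\log k}}>2\varepsilon .$$

*Indistinguishability.* Let $\ell(u_1,\dots,u_n)$ be the density of the mixture $\mathbb E\,\nu_\phi^{\otimes n}$ with respect to $\nu_0^{\otimes n}$. Tilting the law of $\phi$ by $\exp(b\sqrt d\sum_i\phi(u_i))$ shifts its mean by $b\sqrt d\sum_i\kappa(u_i,\cdot)$. Applying Jensen's inequality to $Z^{-n}$ under the tilted law gives
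$$\ell\ge\exp\Big(b^2d\sum_{i<j}\kappa(u_i,u_j)\Big)\Big(\int e^{b^2d\sum_i\kappa(u_i,v)}\,d\nu_0(v)\Big)^{-n}.$$
Under $\nu_0^{\otimes n}$, each $\kappa(u_i,u_j)$ has nonnegative mean, because $\kappa$ is positive semidefinite. Jensen's inequality and (12) now give
$$-\mathbb E\log\ell\le n^2\log(1+\chi)\le n^2\chi .$$
If $n\le d^{k/8}/10$, Pinsker's inequality bounds the total variation distance between the two laws by $0.08$. But a valid procedure would report a value at most $\varepsilon$ with probability at least $2/3$ under $\nu_0^{\otimes n}$, and with probability at most $1/3+0.02$ under the mixture. This is a contradiction. ∎

**Implications.** With $f=0$ we have $P_\pi=P_w$, so the bound applies to evaluating the risk of a policy. It also applies to optimization when $P_r$ is known only through samples. Take $f(s,a)=a$, with no disturbance and no reward. The optimal OT cost is then zero, and a policy with cost at most $\varepsilon^2$ estimates $P_r$ within $\varepsilon$. By Theorems 4(a) and 5, the optimal exponent of $d$ for learning log-concave distributions lies between constant multiples of $(\varepsilon\log(1/\varepsilon))^{-2/3}$ and $\varepsilon^{-1}$.

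## V. DISCUSSION

Both main inequalities use the full symmetry of the third derivatives of the Brenier potential. In Theorem 1 this symmetry cancels every term that would depend on the shape of the target. In Theorem 3 it removes the eigenvalues of the Hessian from the estimate.

Several limits remain. Theorem 2 optimizes over Gaussian policies, and nonlinear policies may do better when the target is not Gaussian. Theorem 4 allows nonlinear policies but bounds only the amount of data. Its estimator searches an exponentially large family, and we do not know a polynomial-time version. Its accuracy is relative to $R$, so for coordinates of unit size it controls the root-mean-square error per coordinate. It does not certify the absence of rare failures in one coordinate. The exact power of $1/\varepsilon$ in the exponent is also open.

## VI. CONCLUSIONS

We have shown that the quadratic OT cost to an arbitrary risk distribution is convex in a Gaussian covariance, and that every log-concave distribution has a low-degree polynomial description in Wasserstein distance. The first fact gives globally optimal Gaussian policies for linear-Gaussian systems with polynomial effort. The second gives sample bounds polynomial in the dimension for stable nonlinear systems with log-concave disturbances.
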